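# THE INSTABILITY OF $L_0$ AND SEAMLESS-$L_0$ PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subset selection has long been called unstable, and the seamless-$L_0$ (SELO) penalty was proposed partly as a remedy. We determine how unstable both procedures are. With $n$ observations and $d$ independent Gaussian predictors, replacing one observation changes the selected model in $d/\sqrt n+d^2/n$ variables on average, up to logarithmic factors. The upper bound holds for every coefficient vector. The lower bound holds whenever half of the coefficients lie near the selection threshold, which for AIC includes pure noise. The term $d^2/n$ comes from jumps in which many variables enter and leave together. When $d$ is a small fixed fraction of $n$, one observation changes a fixed fraction of the AIC model. The ratio $d^2/n$ also controls computation. Every coordinatewise minimum is within about $d^2/n$ variables of the global minimum, and the $L_0$ minimizer can be found and certified in time $n^{O(1)}\exp\{(d^2/n)\,\mathrm{polylog}\,n\}$.

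*Key words and phrases:* AIC, BIC, coordinate descent, penalized least squares, stability, subset selection.

## 1 Introduction

Two objections are commonly raised against $L_0$ penalized least squares (PLS) procedures such as $C_p$, AIC, BIC, and RIC. The first is that a small change in the data can produce a large change in the fit (Breiman (1996)). The second is that the minimization is NP-hard (Natarajan (1995)). Dicker, Huang, and Lin (2013) introduced the continuous SELO penalty in response to both. They proved that SELO has a local minimum with the oracle property when $d/n\to0$ and the nonzero coefficients are large, and they argued that continuity makes it more stable than $L_0$ selection. Their analysis leaves open how unstable either procedure is, and how close coordinate descent comes to the global minimum.

Stability is well understood for strongly convex objectives (Bousquet and Elisseeff (2002); Zou et al. (2024)). Much less is known for subset selection. Bühlmann and Yu (2002) analyzed the jump of a hard threshold in fixed dimension. Xu, Caramanis, and Mannor (2012) gave a worst-case result based on duplicated predictors. Tibshirani (2015) and Mikkelsen and Hansen (2018) measured the total contribution of jumps to the degrees of freedom, but that total does not distinguish many small jumps from a few large ones. On the computational side, local methods are known to succeed under signal strength or restricted convexity conditions (Zhang and Zhang (2012); Guo, Zhu, and Fan (2020)).

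In this paper we find the order of the instability of $L_0$ and SELO selection under a Gaussian design. When $d/n\to0$ the design is asymptotically orthonormal. One might therefore expect both procedures to behave like hard thresholding, for which one observation changes about $d/\sqrt n$ variables. We show that this holds only up to $d\approx\sqrt n$. Beyond that point one observation changes about $d^2/n$ variables, as many as are changed by replacing $d^2/n$ observations. We also show that coordinatewise minima are within about $d^2/n$ variables of the optimum, and we use this to compute the optimum without any signal strength condition.

Our methods owe several ideas to spin glass theory. Replica calculations predict glassy behavior for subset selection (Obuchi et al. (2018)) and system-size jumps in the Sherrington–Kirkpatrick model (Le Doussal, Müller, and Wiese (2012)). Chatterjee (2014) proves chaos results for that model. Gamarnik and Zadik (2022) prove an overlap gap for sparse regression near the recovery threshold. Our lower bound adapts the reaction term of Thouless, Anderson, and Palmer (1977) and the stability heuristic of Palmer and Pond (1979). It relies on no replica calculation.

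## 2 Instability of $L_0$ and SELO estimators

### 2.1 Linear models and penalized least squares

Let $y=X\beta^*+\epsilon$, where $X$ is $n\times d$ and the errors have variance $\sigma^2$. For $\lambda,\tau>0$ define

$$p(t)=\lambda\log_2\left(1+\frac{|t|}{|t|+\tau}\right),$$

and for $\tau=0$ let $p(t)=\lambda 1\{t\ne0\}$. We study the global minimizer $\hat\beta$ of

$$\|y-X\beta\|^2+\sigma^2\sum_{j=1}^d p(\sqrt n\beta_j/\sigma),\tag{1}$$

and denote its support by $\hat A$. With $\tau=0$, the choices $\lambda=2$, $\log n$, and $2\log d$ give the known-variance forms of AIC, BIC, and RIC. With $\tau>0$, (1) is $2n$ times the SELO objective with tuning parameters $\sigma^2\lambda/(2n)$ and $\sigma\tau/\sqrt n$. Thus our $\tau$ is measured in standard errors.

It is convenient to divide $y$ by $\sigma$, divide $X$ by $\sqrt n$, and put $\theta=\sqrt n\beta/\sigma$. On this *standardized scale* the objective is

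$$Q(\theta)=\|y-X\theta\|^2+\sum_j p(\theta_j),$$

and we write $T=\sqrt\lambda$, $\Gamma=X^TX$, and $z=X^Ty$. Subscripts by sets denote sub-vectors and sub-matrices, and $\triangle$ denotes symmetric difference.

### 2.2 The order of the instability

Replace $m$ of the $n$ observations by independent copies, and let $\hat A^{(m)}$ be the model selected from the new data. We measure instability by

$$\mathcal I_m=E\,|\hat A\,\triangle\,\hat A^{(m)}|.$$

In the following conditions, $c_0$ is a small absolute constant and $n_0$ is a large one.

(A) The entries of $X$ are iid $N(0,1)$, and the errors are iid $N(0,\sigma^2)$ and independent of $X$.

(B) $\lambda\ge1$ and $0\le\tau\le c_0$.

(C) $n\ge n_0$ and $n^{1/4}\le d\le c_0n/\lambda^2$.

(D) At least $d/2$ indices $j$ satisfy $\big|\sqrt n|\beta_j^*|/\sigma-\sqrt\lambda\big|\le2$.

Condition (D) says that half of the coefficients are within two standard errors of the threshold. For AIC every zero coefficient qualifies. Regarding (B), the conditions of Dicker, Huang, and Lin (2013) force $\tau\to0$ on our scale, and their recommended value corresponds to $0.02\le\tau\le0.05$ in their simulations.

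Put $L=\log(n/d)$ and $\ell=\lambda L$. The letters $c$ and $C$ denote positive absolute constants. All proofs are in the Appendix.

**Theorem 1.** *Suppose that (A)–(C) hold and that $1\le m\le1+d^2/n$.*

*(a) [Upper bound] For every $\beta^*$,*
$$\mathcal I_m\le C\ell\left(\frac d{\sqrt n}+\frac{d^2}n\right).$$

*(b) [Lower bound] If (D) holds, then*
$$\mathcal I_m\ge c\,\ell^{-C}\left(\frac d{\sqrt n}+\frac{d^2}n\right).$$

*Remark 1.* Take AIC, let $d/n$ be a small fixed constant, and let $\beta^*$ have at least $d/2$ zeros. Then $\ell$ is constant. With probability bounded away from zero, one observation changes a fixed fraction of all $d$ selection decisions. By the triangle inequality, the same is true if the observation is deleted and the penalty in (1) is kept fixed.

*Remark 2.* Selected coefficients are at least of order $\sigma\sqrt{\lambda/n}$. One observation therefore moves $\hat\beta$ by at least $c\ell^{-C}\sigma^2d^2/n^2$ in mean squared norm. Compare least squares, the LASSO, and SCAD, whose thresholding rules are continuous (Fan and Li (2001)). Their objectives are strongly convex when $d/n$ is small, so the corresponding change is $O_P(\sigma^2d/n^2)$ whenever their prediction error is $O_P(\sigma^2)$. The ratio is nearly $d$, for SELO as well as for $L_0$.

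*Remark 3.* The order $d^2/n$ has a simple heuristic explanation. Switching the $r$ variables nearest the threshold costs about $r^2/d$. Their sample correlations can repay about $r^{3/2}/\sqrt n$. These quantities balance at $r=d^2/n$. The harder task is to show that jumps of this size must occur. When one variable enters, the others react by an amount proportional, on average, to the degrees of freedom of the whole procedure. In a small jump, the reaction can account only for the number of fitted coefficients. The remaining "search" degrees of freedom force large jumps.

### 2.3 More predictors than observations

In sparse high-dimensional models, the number $d_0$ of nonzero coefficients takes the place of $d$.

**Corollary 1.** *Suppose that (A)–(B) hold, that $d\ge n$, and that $\lambda\ge C\log d$ for a sufficiently large $C$. Then Theorem 1 holds with $d_0$ in place of $d$ throughout, including in (C), (D), and $\ell$.*

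## 3 Implementation: coordinate descent and exact minimization

A *coordinatewise minimum* is a point at which $Q$ cannot be lowered by changing one coordinate. These are the fixed points of the coordinate descent algorithm of Dicker, Huang, and Lin (2013); see also Hazimeh and Mazumder (2020). Put $q=d\sqrt{\ell/n}$.

**Theorem 2.** *Suppose that (A)–(C) hold, and let $\beta^*$ be arbitrary. For $x\ge1$, with probability at least $1-Cx^{-1/2}-n^{-3}$, the support of every coordinatewise minimum differs from $\hat A$ in fewer than $xq^2$ variables. If $q\to0$, then with probability tending to one the global minimum is the only coordinatewise minimum.*

Theorem 2 suggests searching a neighborhood of a local minimum. For the $L_0$ penalty, a sufficient radius can be certified from the data. On the standardized scale, let

$$\kappa_s=\max_{|J|\le s}\|\Gamma_{JJ}-\mathrm{Id}\|,\qquad\kappa=\kappa_d,$$

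where the norm is the operator norm.

ALGORITHM 1 (`L0-EXACT`).

(1) *If $\kappa>0.1$, enumerate all models. Otherwise start from the full model, and add or delete one variable at a time, refitting by least squares, while this lowers $Q$ by more than $\lambda/n$. Call the result $\tilde\theta$.*

(2) *Put $\tilde v=\tilde\theta+z-\Gamma\tilde\theta$, $\tilde\mu_j=\big||\tilde v_j|-T\big|$, and $R=1$.*

(3) *Compute $\kappa_{2R}$ by enumeration. Test whether, for each $R\le r\le d$, the root mean square of the $r$ smallest $\tilde\mu_j$ exceeds $12T(\lceil r/R\rceil\kappa_{2R}+\kappa^2+1/n)$. If not, increase $R$ by one and repeat.*

(4) *Return the best model that differs from the support of $\tilde\theta$ in fewer than $R$ variables.*

**Theorem 3.** *Let $\tau=0$ and $n\ge n_0$. Algorithm 1 returns a global minimizer on every input. If (A)–(C) hold, then, uniformly in $\beta^*$, with probability tending to one it uses at most*
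$$n^{C}\exp\{C\lambda(d^2/n)\log^4n\}$$
*arithmetic operations.*

*Remark.* Exact AIC, BIC, and RIC selection thus take polynomial time when $d\le\sqrt n/\log^2n$. The extrapolation from $\kappa_{2R}$ in step (3) is the device of Koiran and Zouzias (2014). Ding et al. (2021) obtain a similar exponent for certifying restricted isometry.

## 4 Discussion

*The smoothing parameter.* Theorem 1 is uniform over $0\le\tau\le c_0$. In this range the SELO penalty is continuous for $\tau>0$, but its thresholding rule still jumps. Smoothing can then change the instability by at most a power of $\ell$. Larger values of $\tau$ are not covered.

*Lower bounds for computation.* Suppose that (D) holds and that a procedure is much more stable than the bound in Theorem 1(b). By the triangle inequality, it must disagree with $\hat A$ in at least $c\ell^{-C}d^2/n$ variables on average. We do not prove that the running time in Theorem 3 is optimal.

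*Other designs.* Our results concern independent Gaussian predictors, and the powers of $\ell$ have not been optimized. Correlated predictors and ratios $d/n$ near one remain open.

## Appendix

We work on the standardized scale, so $X$ has $N(0,1/n)$ entries, $\epsilon$ is standard normal, and $y=X\theta^*+\epsilon$. We fix a small $\eta>0$, then a much smaller $\eta_1$, then $c_0$, and finally $n_0$. The standard normal density is $\varphi$. Lemmas 1–3 give the upper bounds, and Lemmas 4–8 give the lower bound.

Up to an additive constant, $\min Q$ is concave in $z$, so the minimizer $\hat\theta$ is unique for almost every $z$. Comparison with least squares gives

$$\|X(\hat\theta-\Gamma^{-1}z)\|^2\le\lambda d.\tag{2}$$

We use the following bound of Davidson and Szarek (2001). If $G$ is an $a\times b$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$,

$$\big|\|Gu\|-\sqrt a\big|\le\sqrt b+t\quad\text{for all unit vectors }u.\tag{3}$$

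By a union bound, the event $\mathcal X=\{\kappa_s\le C\sqrt{s\log(ed/s)/n}\text{ for all }s\le d\}$ has probability at least $1-n^{-3}$. On $\mathcal X$ we have $T\kappa\le C\sqrt{c_0}$ and

$$\kappa_{2s}+\kappa^2\le C\sqrt{sL/n}\quad\text{for all integers }s\ge d^2/n.\tag{4}$$

For $t>0$, direct calculation gives $\lambda-p(t)\le\lambda\tau/t$, $0\le p'(t)\le\lambda\tau/t^2$, and $|p''(t)|\le C\lambda\tau/t^3$. Hence, for $|t|,|t'|\ge T/2$ and all $a$,

$$|p'(t)-p'(t')|\le C\tau|t-t'|,\qquad p(t+a)\le p(t)+p'(t)a+C\tau a^2.\tag{5}$$

Let $g(v)=\max_{|t|\ge T/2}\{2tv-t^2-p(t)\}$. On $[0,\infty)$ this function has slope at least $T$ and a unique zero $T_*=T+O(\tau)$. The *field* of $\theta$ is $v=\theta+z-\Gamma\theta$, and its *margins* are $\mu_j=\big||v_j|-T_*\big|$. Call a pair $(\theta,v)$ *$\alpha$-consistent* if each $j$ satisfies one of the following:

- $\theta_j=0$ and $|v_j|\le T_*+\alpha$;
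- $|\theta_j|\ge T/2$, $v_j=\theta_j+p'(\theta_j)/2$, and $|v_j|\ge T_*-\alpha$.

**Lemma 1.** *Suppose that $\kappa_1\le0.1$. The nonzero entries of a coordinatewise minimum are at least $0.9T$ in absolute value, and the minimum and its field are $4T\kappa_1$-consistent.*

*Proof.* Let $\theta_j=t>0$. Stationarity and comparison with zero give $\Gamma_{jj}t^2\ge p(t)-tp'(t)$. If $\tau=0$, the right side is $\lambda$. Otherwise it is $\int_0^tu|p''(u)|\,du\ge c\lambda\min(1,t^2/\tau^2)$. Since $\tau$ is small, this forces $t\ge cT$. The right side is then at least $0.99\lambda$, so $t\ge0.9T$.

The same comparison gives $g(v_j)\ge-\kappa_1\theta_j^2$, which yields $|v_j|\ge T_*-4T\kappa_1$. If $\theta_j=0$, compare with the values $\pm t$, where $t\le T$ attains $g(T_*)$. This gives $2t(|v_j|-T_*)\le\kappa_1t^2$. □

**Lemma 2.** *Suppose that $\kappa\le0.1$ and $\alpha\le T/2$. Let $(\theta,v)$ and $(\theta',v')$ be $\alpha$-consistent, put $\delta=\theta'-\theta$, and suppose that $v'-v=(\mathrm{Id}-\Gamma)\delta+h$. Let $D$ be the symmetric difference of the supports and $r=|D|$. Then $\|\delta\|\le C(T\sqrt r+\|h\|)$, $\mu_j\le\alpha+|v'_j-v_j|$ for $j\in D$, and, for every $J$,*

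$$\|(v'-v)_J\|\le8T\sqrt r\,(\kappa_{|J\cup D|}+\kappa^2)+4\kappa\|h\|+\|h_J\|.$$

*Proof.* The claim about $\mu_j$ follows from the definition. By (5), $|\delta_j|\le2|v_j'-v_j|$ outside $D$. On $D$, $|\delta_j|\le2T+|v_j'-v_j|$. Thus $\delta=\delta^0+\delta^1$, where $\delta^0$ is supported on $D$, $\|\delta^0\|\le2T\sqrt r$, and $\|\delta^1\|\le2\|v'-v\|$. It follows that $\|v'-v\|\le4\kappa T\sqrt r+2\|h\|$. Finally, use
$$\|(v'-v)_J\|\le\kappa_{|J\cup D|}\|\delta^0\|+\kappa\|\delta^1\|+\|h_J\|.\qquad\square$$

The next lemma is a multivariate form of the isolation argument of Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006).

**Lemma 3.** *Fix $\Gamma$ with $\kappa\le0.1$, and let $z$ be Gaussian with covariance $\Gamma$ and arbitrary mean. Let $N(w)$ be the number of margins of $\hat\theta$ that are at most $w$. Then $P\{N(w)\ge k\}\le(Cdw/k)^k$ for every integer $k\ge1$.*

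*Proof.* It suffices to show that $P(\mu_j\le w\text{ for all }j\in J)\le(Cw)^{|J|}$. Condition on $z_{J^c}$. The conditional density of $z_J$ is at most one. Fix one of the $3^{|J|}$ sign patterns of $\hat\theta_J$, with nonzero part $J_1$ and zero part $J_0$. Then $\hat\theta$ solves the problem with $J_0$ deleted, which does not involve $z_{J_0}$.

Let $z,z'$ differ only on $J_1$. Suppose that the corresponding solutions $\theta,\theta'$ of this reduced problem have the prescribed signs and margins at most $w$ on $J_1$. Then $\|(\theta-\theta')_{J_1}\|\le4w\sqrt{|J_1|}$. Put $a=(z-z')/4$. By (5) and stationarity of $\theta'$,

$$Q_z(\theta)\le Q_z(\theta'+a)\le Q_z(\theta')-\tfrac38\|z-z'\|^2.$$

Optimality of $\theta'$ at $z'$ gives $Q_z(\theta')-Q_z(\theta)\le2\langle z-z',\theta-\theta'\rangle$. Hence $z_{J_1}$ is confined to a ball of radius $Cw\sqrt{|J_1|}$, which has volume at most $(Cw)^{|J_1|}$.

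Given $z_{J_1}$, the reduced solution is almost surely determined. Each $z_j$ with $j\in J_0$ is then confined to a set of length $4w$. □

*Proof of Theorem 2.* Work on $\mathcal X$. Suppose that a coordinatewise minimum differs from $\hat\theta$ on a set $D$ of size $s\ge d^2/n$. By Lemmas 1–2 and (4), the margins of $\hat\theta$ on $D$ have root mean square at most $CT\sqrt{sL/n}$. Therefore

$$N(CT\sqrt{sL/n})\ge s/2.\tag{6}$$

By Lemma 3, this has probability at most $(Cq/\sqrt s)^{\lceil s/2\rceil}$. Summing over $s\ge xq^2$ proves the first claim. For the second, take $x=q^{-2}$ and note that equal supports imply $\delta=0$ by Lemma 2. □

*Proof of Theorem 3.* Step (1) starts within $\lambda d$ of the minimum, so it makes at most $nd$ changes. Its output is $4T(\kappa_1+1/n)$-consistent. Splitting a matrix into blocks gives $\kappa_r\le\lceil r/R\rceil\kappa_{2R}$. By Lemma 2, a successful test excludes any global minimizer at distance $r\ge R$. The test is vacuous at $R=d+1$, so the algorithm terminates and is correct.

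By Lemma 3, with probability $1-O(1/\log n)$, any $r$ margins of $\hat\theta$ have root mean square at least $cr/(d\log n)$, for all $r$. On this event and $\mathcal X$, Lemma 2 puts $\tilde\theta$ within $R_0=\lceil Cq^2\log^2n\rceil$ variables of $\hat\theta$.

Let $r\ge R_0$. By Lemma 2 again, passing from $\hat\theta$ to $\tilde\theta$ changes any $r$ margins by at most $Crq/(d\sqrt{R_0})$ in root mean square. The test threshold at $R=R_0$ has the same bound. The test therefore succeeds if the constant in $R_0$ is large, and the total work is $n^Cd^{CR_0}$. □

In proving Theorem 1, we call the $n-m$ common observations the *base sample*, rename its size $n$, and standardize accordingly. This changes (C) by at most a constant factor, and (D) remains true with $3$ in place of $2$. Let $B$ be the set of indices satisfying this version of (D).

*Proof of Theorem 1(a).* Add $m$ observations $(X_0,y_0)$ to the base sample. Let $\theta'$ be the new minimizer and $r$ the number of variables changed. Put $e=y_0-X_0\hat\theta$ and $e'=y_0-X_0\theta'$. Optimality of the two minimizers gives $\|e'\|\le\|e\|$.

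Outside an event of probability $Cn^{-3}$, three things hold: $\mathcal X$ occurs, $\|\hat\theta-\theta^*\|\le CT\sqrt d$ by (2), and

$$\|(X_0)_J\|^2\le C\{m+|J|\log(ed/|J|)\}/n$$

for every nonempty set of columns $J$, by (3). Then $\|e\|\le2\sqrt m\,\chi$, where $m\chi^2\sim\chi^2_m$ is independent of the base sample.

Apply Lemma 1 to both problems and Lemma 2 with $h=X_0^Te'$. If $r=s\ge d^2/n$, then $m\le2s$, and (6) holds with $T+\chi$ in place of $T$. Given $\chi$, that event has probability at most $\{C(1+\chi)q/\sqrt s\}^{\lceil s/2\rceil}$. Summing over $s$ and averaging over $\chi$ gives

$$Er\le C(q+q^2),\qquad Er^2\le C(q+q^4).\tag{7}$$

Finally, $\mathcal I_m\le2Er$. □

We turn to the lower bound. For a standard normal $\xi$, define

$$k_0=\sum_lP(|\theta_l^*+\xi|>T),\qquad k_1=T\sum_l\{\varphi(T-\theta_l^*)+\varphi(T+\theta_l^*)\}.$$

These are the expected model size and the search degrees of freedom of hard thresholding (Tibshirani (2015)). Condition (D) gives $k_1\ge cTd$. Call a pair $(I,D)$ of disjoint sets *regular* if

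$$\big|\|\Gamma_{ID}u\|^2-k_0/n\big|\le\eta d/n\quad\text{for all unit }u\in\mathbb R^D.$$

**Lemma 4.** *(a) With probability at least $1-2n^{-3}$, $\mathcal X$ occurs and the following holds for all $\|h\|\le d^{1/3}$. Any two minimizers for $(\Gamma,z+h)$ lie within $CT\sqrt d$ of $\theta^*$, and their supports $S,S'$ give a regular pair $(S\cap S',S\triangle S')$.*

*(b) $E\langle\epsilon,X(\Gamma^{-1}z-\hat\theta)\rangle=d-k_0-k_1+O(\eta Td)$. This remains true if one predictor is removed from the model and the noise variance is $1+O(\lambda/n)$.*

*Proof.* Given $\epsilon$, the entries of $Z=X^T\epsilon$ are iid $N(0,\|\epsilon\|^2/n)$. Let $S_0=\{l:|\theta_l^*+Z_l|>T\}$. Outside an event of probability exponentially small in $d$, we have $\|\epsilon\|^2\ge n/2$, $\|Z\|\le2\sqrt d$, and $\big||S_0|-k_0\big|\le\eta_1d$. On the same event, at most $C\eta_1d$ of the numbers $|\theta_l^*+Z_l|$ are within $\eta_1$ of $T$.

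Let $\theta$ be a minimizer for $z+h$, with support $S$ and field $v$. On $\mathcal X$, (2) gives $\|\theta-\theta^*\|\le CT\sqrt d$. Hence

$$\|v-\theta^*-Z\|\le\kappa\|\theta-\theta^*\|+\|h\|\le\eta_1^{3/2}\sqrt d.$$

Lemma 1 now gives $|S\triangle S_0|\le C\eta_1d$.

When $h=0$, it also follows that $\Gamma^{-1}z-\hat\theta$ is within $C\sqrt{\eta_1}\,T\sqrt d$ of the vector with entries $(\theta_l^*+Z_l)1\{l\notin S_0\}$. Gaussian integration by parts gives

$$\sum_lE\big[\xi(\theta_l^*+\xi)1\{|\theta_l^*+\xi|\le T\}\big]=d-k_0-k_1.$$

Replacing $\xi$ by $Z_l$ changes this sum by $o(Td)$. The exceptional events contribute $o(Td)$ by (2). This proves (b), and the argument is unaffected by the stated modifications.

For (a), let $\tilde X$ be the projection of $X$ orthogonal to $\epsilon$. Given $\epsilon$, it is Gaussian and independent of $S_0$, and $\|\Gamma-\tilde X^T\tilde X\|\le Cd/n$. For fixed disjoint $I,D$,

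$$\tilde X_I^T\tilde X_D=(\tilde X_I^T\tilde X_I)^{1/2}G/\sqrt n,$$

where $G$ is an $|I|\times|D|$ standard Gaussian matrix. At most $\exp(\sqrt{\eta_1}\,d)$ pairs satisfy $|I\triangle S_0|+|D|\le C\eta_1d$. Applying (3) with $t=2\eta_1^{1/4}\sqrt d$ shows that all of them are regular. □

We next describe the surfaces on which the selected model jumps. For a sign pattern $\pi\in\{-1,0,1\}^d$, let $Q_\pi$ be the minimum of $Q$ subject to $\theta_l=0$ when $\pi_l=0$, and $\pi_l\theta_l\ge T/2$ otherwise. When $\kappa<0.1$, $Q$ is strictly convex on this set by (5). The minimizer $\theta_\pi$ is therefore unique, and $Q_\pi$ is continuously differentiable in $(X,y)$. By Lemma 1, $\min Q=\min_\pi Q_\pi$.

A *wall point* is a point $(X,y)$, with $X\in\mathcal X$, at which exactly two patterns $\pi,\pi'$ are optimal and their supports differ. At a wall point, $\delta$ denotes the difference of the two minimizers, $I$ their common support, $D$ the symmetric difference of their supports, and $r=|D|$. For fixed $X$, put on the wall points the measure

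$$\frac{\text{density of }y}{\|\nabla_y(Q_\pi-Q_{\pi'})\|}\times\text{surface measure}.$$

Let $\omega$ be its integral over $X\in\mathcal X$.

Fix $j$. Let $\Pi$ be the projection onto the span of the other columns, and put

$$x=\Pi X_j,\qquad w=\Pi y,\qquad\nu=\|X_j-x\|,\qquad\zeta=\langle X_j-x,y\rangle/\nu.$$

Let $\mathcal F_j$ be generated by $X$ and the part of $y$ orthogonal to $X_j-x$. Given $\mathcal F_j$, $\zeta\sim N(\nu\theta_j^*,1)$. Also $|\nu^2-1|\le\kappa$.

For $w'$ in the range of $\Pi$, let $F(w')$ be the minimum of the objective with response $w'$ and without predictor $j$. Let $f(w')$ be the corresponding fitted vector. The gain from including $j$ is

$$G_j(\zeta)=\min_{\pi_j=0}Q_\pi-\min_{\pi_j\ne0}Q_\pi=\max_{|b|\ge T/2}\{2\nu b\zeta-\nu^2b^2+F(w)-F(w-bx)-p(b)\}.\tag{8}$$

This function is convex in $\zeta$, with slopes at least $\nu T$ in absolute value. It has at most two zeros, which are $\mathcal F_j$-measurable.

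**Lemma 5.** *Almost surely on $\mathcal X$, every zero of $G_j$ is a wall point. For every nonnegative measurable function $K$ of the wall point,*

$$\int K\,1\{j\in D\}\,d\omega=E\left[1_{\mathcal X}\sum_{\zeta^*:\,G_j(\zeta^*)=0}K\,\frac{\varphi(\zeta^*-\nu\theta_j^*)}{2\nu|\delta_j|}\right].\tag{9}$$

*Moreover, $\int r\,d\omega\le Cd/T$ and $\int r^2\,d\omega\le C(1+q^2)d/T$.*

*Proof.* The gradient of $Q_\pi$ with respect to $W=(X,y)$ is $2Wu_\pi u_\pi^T$, where $u_\pi=(-\theta_\pi^T,1)^T$. For three distinct patterns, the matrices $u_\pi u_\pi^T$ are affinely independent, because three distinct points $(\theta,\|\theta\|^2)$ cannot be collinear. Where $W$ has full column rank, triple ties therefore lie in finitely many $C^1$ manifolds of codimension two. Their projection along $\zeta$ is null, which proves the first claim.

Formula (9) is the area formula for projection along $\zeta$, since $|\partial_\zeta(Q_\pi-Q_{\pi'})|=2\nu|\delta_j|$. The weights in (9) are at most $C/T$. Summing over $j$ gives the bound on $\int r\,d\omega$.

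At a zero of $G_j$, one of the two minimizers solves the problem without $j$, and its margins off $j$ do not depend on $\zeta$. If $r=s\ge\max(4,d^2/n)$, then, as in (6), at least $s/4$ of these margins are at most $CT\sqrt{sL/n}$. By Lemma 3, the probability that this happens is at most $(Cq/\sqrt s)^{\lceil s/4\rceil}$. Thus the largest $r$ among the zeros of $G_j$ has mean at most $C(1+q^2)$. Apply (9) with $K=r$ and sum over $j$. □

For $j\in D$, define the *reaction* of the other variables and its *excess* by

$$Y_j=-\delta_j\sum_{l\ne j}\Gamma_{jl}\delta_l,\qquad\psi_j=Y_j-\delta_j^2\,\frac{k_0-2\eta d}n.$$

Lemma 6 shows that small jumps have small excess. Lemma 7 shows that the excess is large on average.

**Lemma 6.** *At every wall point, $\sum_{j\in D}(Y_j/\delta_j)^2\le C\lambda r(\kappa_r+\kappa^2)^2$. If $(I,D)$ is regular, then $\psi_j\ge0$ for all $j\in D$, and*

$$\sum_{j\in D}\psi_j\le C\lambda r(\eta d/n+\kappa_r).$$

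*Proof.* Let $\theta$ and $\theta'=\theta+\delta$ be the minimizers. Lemma 2 gives $\|\delta\|^2\le C\lambda r$. Stationarity gives

$$2(\Gamma\delta)_I=p'(\theta_I)-p'(\theta_I').\tag{10}$$

By (5), $\|\delta_I\|\le(1+\eta)\|\Gamma_{ID}\delta_D\|$. Split the sum defining $Y_j$ between $D$ and $I$. This gives the first claim, and also

$$\sum_{j\in D}Y_j\le2\kappa_r\|\delta_D\|^2+(1+\eta)\|\Gamma_{ID}\delta_D\|^2.$$

Regularity then yields the bound on $\sum\psi_j$.

For positivity, let $a_j=\delta_j$, $a_I=-\delta_j\Gamma_{Ij}$, and $a_l=0$ elsewhere. Optimality implies $Q(\theta+a)+Q(\theta'-a)\ge Q(\theta)+Q(\theta')$. The penalties on coordinate $j$ cancel. By (5) and (10),

$$0\le2a^T\Gamma a-2\delta_j(\Gamma\delta)_j+C\tau\|a_I\|^2.$$

Here $\delta_j(\Gamma\delta)_j=\Gamma_{jj}\delta_j^2-Y_j$ and $a^T\Gamma a\le\delta_j^2\{\Gamma_{jj}-(1-\kappa)\|\Gamma_{Ij}\|^2\}$. Hence $Y_j\ge(1-\eta)\delta_j^2\|\Gamma_{Ij}\|^2$, and regularity gives $\psi_j\ge0$. □

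By changing the signs of columns, assume from now on that every $\theta_j^*\ge0$.

**Lemma 7.** *For $j\in B$, let $\mathcal N_j\in\mathcal F_j$ be the event that:*

- *$\mathcal X$ occurs and $G_j(0)\le-\lambda$;*
- *the positive zero of $G_j$ is $\zeta^*=T+O(\eta)$;*
- *at that wall point, $|\delta_j|=T\{1+O(\sqrt\eta)\}$, the pair $(I,D)$ is regular, and both minimizers are within $CT\sqrt d$ of $\theta^*$.*

*For suitable absolute implied constants, $P(\mathcal N_j^c)\le\eta^2d/n$. With $\psi_j$ evaluated at $\zeta^*$,*
$$E[\psi_j;\mathcal N_j]\ge c\lambda Td/n.$$

*Proof.* Put $s=\theta_j^*$, $w_t=w-tx$, $\rho_t=w_t-f(w_t)$, and $H(t)=\langle x,\rho_t\rangle$. Then $\|\rho_t\|\le T\sqrt d$ by (2), and

$$F(w)-F(w_b)=2\int_0^bH(t)\,dt.$$

Optimality at two responses gives $\langle w'-w'',f(w')-f(w'')\rangle\ge0$. Consequently $H(t)+t\|x\|^2$ is nondecreasing.

Condition on the other columns, and let $w^*=\sum_{l\ne j}X_l\theta_l^*$. We have $w_t-w^*=\Pi\epsilon+(s-t)x$, a sum of independent Gaussian vectors. Gaussian conditioning gives

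$$H(t)=\frac{s-t}{n+(s-t)^2}\langle w_t-w^*,\rho_t\rangle+\xi_t,\tag{11}$$

where, given $w_t$, the variable $\xi_t$ is centered normal with variance at most $\lambda d/n$.

If $\|\Pi\epsilon\|\le2\sqrt d$ and $\|x\|\le2\sqrt{d/n}$, the first term in (11) is at most $C(\lambda d/n)(1+|t|/T)$ in absolute value. Apply a union bound to $\xi_t$ over $t\in T\mathbb Z$, and use monotonicity between these points. We obtain

$$|H(t)|\le\eta(1+|t|/T)\quad\text{for all }t,$$

except with probability $C\exp\{-c\eta^2n/(\lambda d)\}+Ce^{-cd}$.

On this event and $\mathcal X$, the expression maximized in (8) equals $2\nu b\zeta-b^2\{1+O(\eta/T)\}-\lambda$. The claims about $G_j(0)$, $\zeta^*$, and $\delta_j$ follow, and $|\zeta^*-\nu s|\le4$. Moving from $\zeta$ to $\zeta^*$ changes only $z_j$, by $\nu(\zeta^*-\zeta)$. This is at most $d^{1/3}$ in absolute value except with probability $n^{-3}$. Lemma 4(a) supplies the remaining properties. Since $n/(\lambda d)\ge\sqrt{n/(c_0d)}$, the total failure probability is at most $\eta^2d/n$.

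Choose a deterministic $b_0=(1-C\sqrt\eta)T$ with $b_0\le|\delta_j|$ on $\mathcal N_j$. By monotonicity, on $\mathcal N_j$,

$$Y_j=|\delta_j|\,\langle x,f(w)-f(w_{|\delta_j|})\rangle\ge b_0V,\qquad V=b_0\|x\|^2+H(b_0)-H(0)\ge0.$$

For $0\le t\le T$, (11) and Lemma 4(b) give

$$EH(t)=(s-t)(d-k_0-k_1)/n+O(\eta\lambda d/n).$$

Since $E\|x\|^2=(d-1)/n$, it follows that

$$EV=b_0(k_0+k_1)/n+O(\eta\lambda d/n).$$

Also $EV^2\le C\lambda d/n$ by (11), so $E[V;\mathcal N_j^c]\le C\eta Td/n$. Therefore

$$E[\psi_j;\mathcal N_j]\ge\frac\lambda n\,(k_1-C\sqrt\eta\,Td).$$

The result follows from $k_1\ge cTd$. □

Write $r_j$ for the size of the jump at the wall point in Lemma 7.

**Lemma 8.** *For a small absolute $c_1>0$ and $R=\max\{1,c_1\lambda d^2/(nL)\}$,*
$$\sum_{j\in B}P(\mathcal N_j,\ r_j\ge R)\ge cd/L^2.$$

*Proof.* If $R=1$, this follows from Lemma 7. Suppose that $R>1$, so that $q\ge1$. At a wall point, let $D'$ be the set of $j\in D\cap B$ for which $\mathcal N_j$ holds and the point is the positive zero of $G_j$. For these indices the weights in (9) are at least $c/T$. Lemma 7 gives

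$$\int\sum_{j\in D'}\psi_j\,d\omega\ge c\lambda d^2/n.\tag{12}$$

For $r<R$ we have $\kappa_r\le C\sqrt{c_1\log(e/c_1)}\,Td/n$. If $D'$ is nonempty, then $(I,D)$ is regular, and Lemma 6 applies to all of $D$. By Lemma 5, wall points with $r<R$ contribute at most

$$C\{\eta+\sqrt{c_1\log(e/c_1)}\}\lambda d^2/n$$

to (12). This is less than half of the lower bound when $\eta$ and $c_1$ are small.

For $r\ge R$ we have $\kappa_r+\kappa^2+d/n\le C\sqrt{rL/n}$. Lemma 6 then gives $\sum_{j\in D'}\psi_j^2\le C\lambda^2r^2L/n$. By the Cauchy–Schwarz inequality and Lemma 5,

$$\left(\frac{c\lambda d^2}n\right)^2\le\left(\int|D'|\,1\{r\ge R\}\,d\omega\right)\frac{C\lambda^2L}n\cdot\frac{q^2d}T.$$

The integral is therefore at least $cd/(TL^2)$. By (9), it is at most $(C/T)\sum_{j\in B}P(\mathcal N_j,r_j\ge R)$. □

It remains to show that one observation can trigger these jumps.

*Proof of Theorem 1(b).* The quantity $\mathcal I_m$ is twice the sum over $j$ of the expected conditional variance of $1\{j\in\hat A\}$ given the common observations. It is therefore nondecreasing in $m$, and we may take $m=1$. Let $(x_0,y_0)$ be a new observation, so that $x_0\sim N(0,\mathrm{Id}/n)$. Let $P_j$ be the probability, given the base sample, that $j$ is selected after this observation is added. Then

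$$\mathcal I_1=2\sum_jE\{P_j(1-P_j)\}.$$

*Step 1: the gain from reoptimizing.* Define

$$\Psi(h)=\max_\theta\{2\langle h,\theta-\hat\theta\rangle-Q(\theta)+Q(\hat\theta)\},$$

and define $\Psi_j$ in the same way for the problem without $j$. These functions are convex and nonnegative, and they vanish at zero. Also $\Psi(h)\le2\langle h,\hat\theta(z+h)-\hat\theta(z)\rangle$.

Take $h=tx_0$ with $|t|\le1$, and condition on $X\in\mathcal X$. Then $E\langle h,\hat\theta(z)-\theta^*\rangle=0$. The vector $E(h\mid z+h)$ has root mean square norm at most $Ct^2\sqrt d/n$. By (2), $\hat\theta(z+h)-\theta^*$ has root mean square norm at most $CT\sqrt d$. The same argument applies without $j$, after centering at the mean of the least squares estimator. Hence

$$E[\Psi(tx_0);\mathcal X]+E[\Psi_j(tx_0);\mathcal X]\le Ct^2Td/n.\tag{13}$$

*Step 2: a new observation can bring $j$ in.* Put

$$u=\tfrac12T\sqrt{R/n},\qquad t=c_2L^{-3},\qquad\gamma=tu.$$

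By (13), the event $\mathcal X\cap\{E[\Psi_j(2tx_0)\mid\mathcal F_j]>\gamma/100\}$ has probability at most $Ctd/\sqrt{Rn}\le Cc_2L^{-5/2}$. Remove it from $\mathcal N_j\cap\{r_j\ge R\}$. For small $c_2$, the conclusion of Lemma 8 still holds for the remaining events.

Let $\mathcal E_j$ be the intersection of the remaining event with

$$\frac\gamma{20T}\le\zeta^*-\zeta\le\frac\gamma{10T},$$

and let $M=\sum_{j\in B}1_{\mathcal E_j}$. Given $\mathcal F_j$, this window has probability at least $c\gamma/T$. Writing $a_n=d/\sqrt n+d^2/n$, we obtain

$$EM\ge\frac{cd\gamma}{TL^2}\ge ca_nL^{-6}.\tag{14}$$

On $\mathcal E_j$, convexity and $G_j(0)\le-\lambda$ give $G_j(\zeta)\le-\gamma/40$. Thus $\hat\theta$ omits $j$, and it is one of the two minimizers at $\zeta^*$. Let $\hat\theta+\delta$ be the other. At the observed $\zeta$,

$$Q(\hat\theta+\delta)-Q(\hat\theta)=2\nu\delta_j(\zeta^*-\zeta)\le\gamma/4.$$

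Put $e=y_0-x_0^T\hat\theta$ and $U=x_0^T\delta$. Given the base sample, $U$ is centered normal. Its standard deviation is at least $u$, because $r_j\ge R$, and at most $CT\sqrt{d/n}\le t/2$. With conditional probability at least $0.1$, therefore,

$$u\le U\le t,\qquad\Psi_j(2tx_0)\le\gamma/2,\qquad|x_0^T(\hat\theta-\theta^*)|\le1.$$

Given such an $x_0$, we have $t\le e\le2t$ with probability at least $ct$. In that case $2eU-U^2\ge\gamma$, so the new objective at $\hat\theta+\delta$ is at most $Q(\hat\theta)+e^2-3\gamma/4$. At any vector omitting $j$, the new objective is at least

$$Q(\hat\theta)+e^2-\Psi_j(ex_0)\ge Q(\hat\theta)+e^2-\gamma/2.$$

Hence $P_j\ge ct$ on $\mathcal E_j$.

*Step 3: a new observation can leave $j$ out.* For $0<t'\le1/2$, let

$$\mathcal B=\mathcal X\cap\{E[\Psi(2t'x_0)\mid X,y]>\gamma/400\}.$$

On $\mathcal E_j\setminus\mathcal B$, with conditional probability at least $ct'$,

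$$\Psi(\pm2t'x_0)<\gamma/40,\qquad\|x_0\|\le0.1,\qquad|e|\le t'.$$

The new minimizer $\theta'$ satisfies $Q(\theta')-Q(\hat\theta)\le2ex_0^T(\theta'-\hat\theta)$. Consequently

$$Q(\theta')-Q(\hat\theta)\le\Psi(2ex_0)<\gamma/40\le-G_j(\zeta).$$

By Lemma 1 and (8), $\theta_j'=0$. Thus $1-P_j\ge ct'$ on $\mathcal E_j\setminus\mathcal B$.

*Step 4: conclusion.* By (13), $P(\mathcal B)\le Ct'^2L^4\min(1,d/\sqrt n)$. By Step 2, $ctM$ is at most the conditional expected number of variables changed by the new observation. Then (7) gives $EM^2\le CL^6(q+q^4)$. It follows that

$$E[M;\mathcal B]\le\{EM^2\,P(\mathcal B)\}^{1/2}\le Ct'\ell^6a_n.$$

Take $t'=c\ell^{-12}$, with $c$ small enough that this is at most half of the lower bound in (14). Then

$$\mathcal I_1\ge ctt'E[M;\mathcal B^c]\ge c\ell^{-C}a_n.\qquad\square$$

*Proof of Corollary 1.* Let $A$ be the support of $\beta^*$. It suffices to show that $P(\hat A\not\subseteq A)\le d^{-K}$ for a large absolute $K$. Outside this event the estimator is the one computed from $X_A$ alone, to which Theorem 1 applies.

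Let $U=\hat A\setminus A$. Outside an event of probability $e^{-cn}$, Lemma 1 and $Q(\hat\theta)\le Q(\theta^*)$ show that each selected variable pays at least $0.9\lambda$ and that $|U|\le4n/\lambda$. By (3), we may also assume that $\|\hat\theta_U\|\le C\sqrt n$, and that $\|X_U\|\le2$ for all sets of this size.

Fix a nonempty $U\subseteq A^c$ and a vector $\theta_U$ of norm $b$. Let $\Pi$ project onto the span of $X_A$, and put $x=\Pi X_U\theta_U$ and $x^\perp=X_U\theta_U-x$. Define $H$ as in Lemma 7, using the predictors in $A$. Apart from the penalty on $U$, including $\theta_U$ changes the minimized objective by

$$\|x^\perp\|^2-2\langle x^\perp,\epsilon\rangle-2\int_0^1H(t)\,dt.\tag{15}$$

Decompose $H$ by Gaussian conditioning, as in (11). Except with probability $Ce^{-cn}$, we have $0.8b^2\le\|x^\perp\|^2\le4b^2$, and the conditional mean term is at most $Cb^2T\sqrt{d_0/n}$. By Jensen's inequality, the integral of the remainder is subgaussian with variance parameter at most $b^2\lambda d_0/n$. Thus, except with probability $Ce^{-c\lambda|U|}$, (15) is at least

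$$b^2/2-b\sqrt{\lambda|U|}\ge-\lambda|U|/2.$$

On the relevant ball, (15) is $n^C$-Lipschitz in $\theta_U$. Take a union bound over the sets $U$ and over nets of size $n^{C|U|}$. Since $\lambda\ge C\log d$, with probability at least $1-d^{-K}$ the change (15) always exceeds $-0.6\lambda|U|$. This does not repay the penalty $0.9\lambda|U|$, so $\hat A\subseteq A$. □

## REFERENCES

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**, 855–881.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24**, 2350–2383.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* **30**, 927–961.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

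Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366.

Dicker, L., Huang, B., and Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. *Statist. Sinica* **23**, 929–962.

Ding, Y., Kunisky, D., Wein, A., and Bandeira, A. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE T. Inform. Theory* **67**, 7355–7361.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **96**, 1348–1360.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* **50**, 880–903.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

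Hazimeh, H. and Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Oper. Res.* **68**, 1517–1537.

Koiran, P. and Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. *IEEE T. Inform. Theory* **60**, 4999–5006.

Le Doussal, P., Müller, M., and Wiese, K. (2012). Equilibrium avalanches in spin glasses. *Phys. Rev. B* **85**, 214402.

Mikkelsen, F. and Hansen, N. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **54**, 819–841.

Mulmuley, K., Vazirani, U., and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**, 105–113.

Natarajan, B. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24**, 227–234.

Obuchi, T., Nakanishi-Ohno, Y., Okada, M., and Kabashima, Y. (2018). Statistical mechanical analysis of sparse linear regression as a variable selection problem. *J. Stat. Mech.*, 103401.

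Palmer, R. and Pond, C. (1979). Internal field distributions in model spin glasses. *J. Phys. F* **9**, 1451–1459.

Thouless, D., Anderson, P., and Palmer, R. (1977). Solution of "Solvable model of a spin glass." *Philos. Mag.* **35**, 593–601.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* **25**, 1265–1296.

Xu, H., Caramanis, C., and Mannor, S. (2012). Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE T. Pattern Anal.* **34**, 187–193.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.

Zou, H., Auddy, A., Rahnama Rad, K., and Maleki, A. (2024). Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543.
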